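# Hypothesis Testing under Subjective Priors in the Shannon Limit: Coding Theorems and Robustness of Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter observes $n$ hypotheses and signals to a receiver over $n$ uses of a discrete memoryless or peak-power-limited Gaussian channel of positive capacity. The costs are additive and may be misaligned. We assume finitely many hypotheses and decisions, randomized policies, full-support priors, an i.i.d. receiver prior, and that each decision is the receiver's unique optimum at some belief. When the divergence between the priors is $o(n)$ and their likelihood ratio converges in law, we determine the limiting Stackelberg value. It depends on the channel only through its capacity, and on the transmitter's prior only through that limit law. As a consequence, the common-prior value of Le Treust and Tomala can jump under an arbitrarily small disagreement. We characterize the binary games in which it does. With three or more hypotheses, it does so generically whenever both the capacity and the receiver's incentives restrict the transmitter. Nash equilibria, in contrast, are robust to the transmitter's prior uniformly in $n$. Finally, for singular channels, which include noiseless and erasure channels, we give a single-letter formula for any fixed pair of distinct i.i.d. priors.

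## 1 INTRODUCTION

A transmitter and a receiver that are designed separately seldom hold the same statistical model, and they need not have the same objective. Sarıtaş, Gezici and Yüksel [1] cast a single binary test with such subjective priors and costs as a signaling game, and asked which equilibria survive a small disagreement.

Communication systems, however, code over long blocks. For long blocks, the performance limit of a committed transmitter is known when the prior is common [2]. This paper studies what becomes of that limit when the priors differ.

### 1.1 Notation

Logarithms are natural, $D(\cdot\|\cdot)$ is the relative entropy, $h$ is the binary entropy, and $\mathcal Q$ is the Gaussian tail function. Bold letters denote sequences of length $n$.

For a probability mass function (pmf) $V$ on $\mathcal X\times\mathcal A$, the marginals are $V_X$ and $V_A$, the mutual information is $I(V)$, and the conditional pmfs $V(\cdot|a)$ are called its *columns*. We write $\langle V,c\rangle=\sum_{x,a}V(x,a)c(x,a)$. Distances between such pmfs are in $\ell_1$.

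The normalized Hamming distance is $\rho$, and $\bar\rho(\mu,\nu)$ is the minimum of $\mathbb E\rho$ over couplings of $\mu$ and $\nu$. The metric $\bar\rho$ is at most the total variation distance. Marton's inequality [3] states that

$$\bar\rho(\mu,p^n)\le\sqrt{D(\mu\|p^n)/(2n)}.\tag{1}$$

### 1.2 Preliminaries

The sets $\mathcal X$ of hypotheses and $\mathcal A$ of decisions are finite. The transmitter observes $\mathbf X\in\mathcal X^n$ and draws a channel input $\mathbf S$ from a stochastic kernel $\gamma$. The receiver observes the output $\mathbf Y$ and draws $\mathbf A\in\mathcal A^n$ from a kernel $\delta$.

The receiver's prior is $\pi^n$ and the transmitter's prior is $P_n$, both of full support. Together with the policies, they induce laws $\mathbb P^r$ and $\mathbb P^t$. The Bayes risks are

$$r^j(\gamma,\delta)=\mathbb E^j c^j_n(\mathbf X,\mathbf A),\qquad c^j_n(\mathbf x,\mathbf a)=\frac1n\sum_{i=1}^nc^j(x_i,a_i),\qquad j\in\{t,r\}.$$

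The following assumption is in force throughout. For a binary test it is the condition $0<\tau<\infty$ of [1].

**Assumption A.** Each decision is the unique minimizer of the expected cost $c^r$ under some belief on $\mathcal X$.

The channel is used $n$ times and has capacity $C>0$. It is either a discrete memoryless channel or the Gaussian channel $\mathbf Y=\mathbf S+\mathbf N$ with white noise, under the constraint $\max_iS_i^2\le P_{\max}$ or $\|\mathbf S\|^2\le nP_{\max}$. Let $W_{\mathbf s}$ be the output law for the input $\mathbf s$. We use two standard facts.

**(F1)** Every rate below $C$ is achievable with vanishing maximal error probability.

**(F2)** There are output laws $G_n$ such that, for each $\eta>0$, the probability $W_{\mathbf s}\{\ln(dW_{\mathbf s}/dG_n)>n(C+\eta)\}$ is exponentially small in $n$, uniformly over admissible $\mathbf s$.

Fact (F2) is the Chernoff bound, with $G_n$ the $n$-fold product of the capacity-achieving output law.

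A **Nash equilibrium** is a pair of policies that are best responses to each other. In the **Stackelberg game**, the transmitter commits to $\gamma$ and the receiver picks a rule from its set $\mathrm{BR}(\gamma)$ of best responses. We let $J_n(P_n)$ denote any number satisfying

$$\inf_\gamma\inf_{\delta\in \mathrm{BR}(\gamma)}r^t(\gamma,\delta)\le J_n(P_n)\le\inf_\gamma\sup_{\delta\in \mathrm{BR}(\gamma)}r^t(\gamma,\delta).$$

Our results on this *Stackelberg value* therefore hold however the receiver breaks ties.

### 1.3 Two Motivating Setups

We will apply the results to block versions of the two examples in [1].

**Subjective priors.** The costs agree, $c^t=c^r$, and only the priors differ.

**Biased transmitter cost.** Here $\mathcal X=\mathcal A=\{0,1\}$, $\pi$ is uniform, and the receiver counts errors. The transmitter pays $\beta$ for a wrong decision and $1-\beta$ for a correct one. We take $\beta<1/2$, so the two objectives are opposed.

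### 1.4 Related Literature

The Stackelberg game is a Bayesian persuasion problem [4]. The closest result is the coding theorem of Le Treust and Tomala [2], which assumes a common prior. Alonso and Câmara [5] solve one-shot persuasion with different priors and no channel. The idea that a sender can gain by pooling states on which the priors disagree goes back to their work.

Kazıklı, Sarıtaş, Gezici and Yüksel [6] study prior mismatch in one-shot signaling with identical quadratic costs. They prove continuity and semicontinuity of the Stackelberg value, in part by coupling the two priors before encoding. We use a similar coupling.

More recently, Kazıklı, Gezici and Yüksel [7] classified one-shot persuasion outcomes under a common prior, where opposed objectives lead to non-informative signaling. Li and Lin [8] consider repeated persuasion of a receiver with a subjective prior, without block coding or a channel.

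One of our formulas involves optimizing over joint laws with a prescribed decision marginal. Such problems appear in output-constrained source coding [9] and in credible persuasion [10].

### 1.5 Contributions

All results are for the model of Section 1.2.

(i) We find the limiting Stackelberg value when $D(P_n\|\pi^n)=o(n)$ and the likelihood ratio of the priors converges in law (Theorem 3.1). The prior $P_n$ need not be a product measure. For i.i.d. priors, the critical size of the disagreement is $n^{-1/2}$ (Corollary 3.1).

(ii) We give a necessary and sufficient condition for the limiting value of a binary game to jump at the common prior. For three or more hypotheses, the jump is generic among games in which both the capacity and the incentive constraints matter (Theorem 3.2).

(iii) We show that Nash equilibria are robust to the transmitter's prior, uniformly in $n$ (Theorem 4.1).

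(iv) For singular channels, we prove a single-letter coding theorem for any fixed pair of distinct i.i.d. priors (Theorem 5.1).

Section 2 recalls the common-prior value and develops the tools. Sections 3 and 4 treat the Stackelberg and Nash games, Section 5 treats a fixed disagreement, and Section 6 concludes.

## 2 CLASSICAL SETUP with IDENTICAL PRIORS, and CODING LEMMAS

Define the compact convex set of pmfs

$$\mathcal K=\{V:\ V_X=\pi,\ I(V)\le C\}.$$

Let $\mathcal O$ be the closed convex cone of nonnegative matrices satisfying

$$\sum_xV(x,a)\,[c^r(x,a')-c^r(x,a)]\ge0\qquad\text{for all }a\ne a'.\tag{2}$$

Its members are called *obedient*, and *strictly obedient* if all these inequalities are strict. For discrete channels and $P_n=\pi^n$, the limiting Stackelberg value is, by [2, Theorem 3.1],

$$\Gamma_0=\min\{\langle V,c^t\rangle:\ V\in\mathcal K\cap\mathcal O\}.\tag{3}$$

Subjective priors bring in a second quantity. Let $\mathcal F=\{V_A:V\in\mathcal K\cap\mathcal O\}$ be the set of inducible decision frequencies, and put

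$$\Gamma_\infty=\min\{\langle T,c^t\rangle:\ T\in\mathcal K,\ T_A\in\mathcal F\}\ \le\ \Gamma_0.\tag{4}$$

In (4), the receiver's incentives restrict how often each decision is made. They do not restrict how the decisions are matched to the hypotheses.

**Lemma 2.1.** *There is a strictly positive, strictly obedient $V^\circ\in\mathcal K$ with $I(V^\circ)<C$.*

*Proof.* Let $\mathcal N_a$ be the set of strictly positive beliefs at which $a$ is uniquely optimal. It is convex, and it is nonempty by Assumption A. Taking mixtures shows that it is dense in the set where $a$ is optimal.

The mixtures $\sum_at_a\mu_a$ with $\mu_a\in\mathcal N_a$ and all weights $t_a>0$ therefore form a dense convex subset of the simplex. Such a set contains the relative interior, and so it contains $\pi$. This gives a strictly positive, strictly obedient $V'(x,a)=t_a\mu_a(x)$ with $V'_X=\pi$.

Now mix $V'$, with a small weight, into the joint pmf of a constant decision that is optimal at $\pi$. ∎

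Consider a codebook $\mathbf a(1),\dots,\mathbf a(M)\in\mathcal A^n$ with $M=\lceil e^{nR}\rceil$. For a strictly positive pmf $V$, let $\Pi_V$ be the following law of $(m,\mathbf X')$: the index $m$ is uniform and, given $m$, the $X'_i$ are independent with laws $V(\cdot|a_i(m))$. Let $\bar V$ be the resulting law of $\mathbf X'$, and set

$$\theta(V)=D(V_X\|\pi)+[I(V)-R]^+.$$

**Lemma 2.2.** *Fix $R,\eta>0$ and finitely many strictly positive pmfs with a common decision marginal $\alpha$. There is a sequence of codebooks such that each of these pmfs $V$ has the following properties.*

*(i) Under $\Pi_V$, the joint type of $(\mathbf X',\mathbf a(m))$ tends to $V$ in probability.*

*(ii) If $I(V)<R$ and $D(\mu_n\|V_X^n)=o(n)$, then from $\mathbf X\sim\mu_n$ one can generate $(m,\mathbf X')\sim\Pi_V$ with $\mathbb E\rho(\mathbf X,\mathbf X')\to0$.*

*(iii) $\bar V\{\mathbf x:\bar V(\mathbf x)\le e^{n(\theta(V)+\eta)}\pi^n(\mathbf x)\}\to1$.*

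*Proof.* Draw the codewords independently from $\alpha^n$. Averaged over the codebook, $(\mathbf X',\mathbf a(m))$ is i.i.d. with law $V$, so (i) holds on average. The soft covering lemma [11], [12] states that, if $I(V)<R$, the expected total variation between $\bar V$ and $V_X^n$ tends to zero.

For (iii), write

$$\bar V(\mathbf X')=\frac1MV^n(\mathbf X'|\mathbf a(m))+\frac1M\sum_{m'\ne m}V^n(\mathbf X'|\mathbf a(m')).$$

Given $(m,\mathbf X')$, the second term has mean at most $V_X^n(\mathbf X')$. It is therefore at most $nV_X^n(\mathbf X')$ with probability at least $1-1/n$. After division by $\pi^n(\mathbf X')$, the law of large numbers bounds the exponents of the two terms by $D(V_X\|\pi)+I(V)-R$ and $D(V_X\|\pi)$, up to $o(1)$ in probability. Thus (iii) holds on average.

Only finitely many error terms are involved, so some deterministic codebooks make all of them vanish. For these codebooks, (1) and the triangle inequality give $\bar\rho(\mu_n,\bar V)\to0$ in the setting of (ii). Draw $\mathbf X'$ from an optimal coupling, and then draw $m$ from $\Pi_V(\cdot|\mathbf X')$. ∎

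A *design* is a finite set of labels $\omega$, with probabilities $w_\omega>0$ and strictly positive pmfs $V_\omega$, that is partitioned into groups. We require that the pmfs in each group $j$ have the same decision marginal, and that $\sum_{\omega\in j}w_\omega V_\omega$ be strictly obedient. Each group has one codebook $\mathbf a(j,\cdot)$.

**Lemma 2.3.** *Fix a design. Suppose that the following hold under laws $\tilde{\mathbb P}_n$:*

- *$\omega\sim w$, and $(m,\mathbf X')\sim\Pi_{V_\omega}$ given $\omega$;*
- *$\tilde{\mathbb E}\rho(\mathbf X,\mathbf X')\to0$;*
- *$\mathbf Y$ depends on these variables only through $(j,m)$, where $j$ is the group of $\omega$, and $(j,m)$ can be decoded from $\mathbf Y$ with vanishing error probability.*

*Then any rules whose receiver risk under $\tilde{\mathbb P}_n$ is within $o(1)$ of the minimum satisfy $\tilde{\mathbb E}\rho(\mathbf A,\mathbf a(j,m))\to0$.*

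*Proof.* The index $m$ is independent of $\omega$. Hence, given $(j,m)$, the law of $X'_i$ is the normalized column $a_i(j,m)$ of $\sum_{\omega\in j}w_\omega V_\omega$. Also, $X_i'$ is conditionally independent of $\mathbf A$. Strict obedience gives a constant $g>0$ such that

$$g\,\tilde{\mathbb E}\rho(\mathbf A,\mathbf a(j,m))\le\tilde{\mathbb E}c_n^r(\mathbf X',\mathbf A)-\tilde{\mathbb E}c^r_n(\mathbf X',\mathbf a(j,m)).$$

Replacing $\mathbf X'$ by $\mathbf X$ changes the right side by $o(1)$. The result is at most $o(1)$, since the receiver could decode $(j,m)$ and output its codeword. ∎

The last lemma supplies the converse. Let $\Theta_n$ be the joint type of $(\mathbf X,\mathbf A)$.

**Lemma 2.4.** *Let $D(P_n\|\pi^n)=o(n)$, let $\gamma_n$ be arbitrary, and let $\delta_n\in\mathrm{BR}(\gamma_n)$. Then:*

*(i) $\hat\Theta_n:=\mathbb E^r[\Theta_n|\mathbf A]\in\mathcal O$.*

*(ii) For each $\epsilon>0$, $\mathbb P^r\{\mathrm{dist}(\Theta_n,\mathcal K)\ge\epsilon\}$ is exponentially small.*

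*(iii) For each $\epsilon>0$, $\mathbb P^t\{\langle\Theta_n,c^t\rangle<\Gamma_\infty-\epsilon\}\to0$.*

*Proof.* (i) Almost surely, each $A_i$ is optimal for the receiver's posterior on $X_i$. Average the resulting inequalities over $i$ and condition on $\mathbf A$.

(ii) By compactness, there is $\eta>0$ such that $\mathrm{dist}(V,\mathcal K)\ge\epsilon$ implies $D(V_X\|\pi)\ge\eta$ or $I(V)\ge C+2\eta$. For $V=\Theta_n$, the first event is exponentially unlikely by Sanov's bound.

For a fixed $\mathbf a$, the sequences having joint type $V$ with $\mathbf a$ have $\pi^n$-probability at most $e^{-nI(V)}$ [13, Chapter 2]. Changing the law of $\mathbf Y$ to $G_n$ thus bounds the probability of the second event by the probability in (F2) plus

$$e^{n(C+\eta)}(n+1)^{|\mathcal X||\mathcal A|}e^{-n(C+2\eta)}.$$

(iii) The function $[\mathrm{dist}(\cdot,\mathcal K)-\epsilon]^+$ is convex and bounded on pmfs. By (ii) and the inequalities of Jensen and Markov, $\mathbb P^r\{\mathrm{dist}(\hat\Theta_n,\mathcal K)\ge2\epsilon\}$ is also exponentially small. For any event $E$, data processing gives

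$$\mathbb P^t(E)\ln\frac1{\mathbb P^r(E)}\le D(P_n\|\pi^n)+\ln2=o(n).$$

Hence both $\Theta_n$ and $\hat\Theta_n$ approach $\mathcal K$ in $\mathbb P^t$-probability. They have the same decision marginal, and $\hat\Theta_n$ is obedient. The claim now follows from (4) and compactness. ∎

## 3 STACKELBERG GAME ANALYSIS

### 3.1 Equilibrium Values

Let $L_n=P_n(\mathbf X)/\pi^n(\mathbf X)$. Its law under $\pi^n$ carries the same information as the receiver operating characteristic for testing one prior against the other. Since $\mathbb E^rL_n=1$, these laws are tight, and every limit $L$ has $\mathbb EL\le1$. The convergence assumed below therefore always holds along subsequences, to which the theorem and its proof apply equally.

**Theorem 3.1.** *In the model of Section 1.2, suppose that $D(P_n\|\pi^n)=o(n)$ and that $L_n$ converges in law to $L$ under $\pi^n$. Then*

$$\lim_{n\to\infty}J_n(P_n)=\Gamma(L):=\inf_\Theta\mathbb E\big[L\,\langle\Theta,c^t\rangle\big]+(1-\mathbb EL)\,\Gamma_\infty.\tag{5}$$

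*The infimum is over $\mathcal K$-valued random matrices $\Theta$, jointly distributed with $L$, such that*

$$\mathbb E[\Theta\,|\,\Theta_A]\in\mathcal O\quad\text{almost surely}.\tag{6}$$

**Remark 3.1.** One codebook can serve several joint types that share a decision marginal, without revealing which one is in use. The transmitter uses a type it likes on blocks with a large likelihood ratio, and a type that reassures the receiver on the other blocks. The receiver checks only the average (6), whereas the transmitter's risk weights the types by $L$.

*Proof.* **Lower bound.** Take any $\gamma_n$ and $\delta_n\in\mathrm{BR}(\gamma_n)$. Pass to a subsequence along which $r^t$ tends to its lower limit and $(L_n,\Theta_n)$ converges in law under $\mathbb P^r$, say to $(L,\Theta)$. By Lemma 2.4(ii), $\Theta\in\mathcal K$ almost surely.

For every continuous $f\ge0$, Lemma 2.4(i) gives $\mathbb E^r[f(\Theta_{n,A})\Theta_n]\in\mathcal O$. In the limit, $\mathbb E[f(\Theta_A)\Theta]\in\mathcal O$ for all such $f$, which is (6).

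For $b>0$, split the risk as

$$r^t=\mathbb E^r\big[\min(L_n,b)\langle\Theta_n,c^t\rangle\big]+\mathbb E^t\big[(1-b/L_n)^+\langle\Theta_n,c^t\rangle\big].$$

The weight $(1-b/L_n)^+$ lies in $[0,1]$ and has $\mathbb P^t$-mean $1-\mathbb E^r\min(L_n,b)$. By Lemma 2.4(iii),

$$\liminf r^t\ge\mathbb E\big[\min(L,b)\langle\Theta,c^t\rangle\big]+\big(1-\mathbb E\min(L,b)\big)\Gamma_\infty.$$

Letting $b\to\infty$ gives $\liminf r^t\ge\Gamma(L)$.

**Upper bound.** Fix $\epsilon\in(0,1)$ and a $\mathcal K$-valued $\Theta$ satisfying (6).

*Step 1: reduction to a design.* Take a minimizer of (4) and a member of $\mathcal K\cap\mathcal O$ with the same decision marginal. Mix each of these two pmfs, and also $\Theta$, with weight $\epsilon$ on $V^\circ$. Call the results $T_*$, $V_*$ and $\Theta'$.

Their entries are bounded away from zero, and their mutual informations are bounded away from $C$. Moreover, $V_*$ and $\mathbb E[\Theta'|\Theta'_A]$ satisfy (2) with a uniform positive margin.

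Partition the simplex on $\mathcal A$ into finitely many cells $j$ of diameter at most $\eta$. Partition the values of $\Theta'$ whose decision marginal lies in $j$ into finitely many cells $\omega$ of diameter at most $\eta$. Discard the cells of probability zero. Choose points $\alpha_j\in j$ and $T_\omega\in\omega$, and set

$$V_\omega=T_\omega+\pi\otimes(\alpha_j-T_{\omega,A}).$$

This matrix has marginals $(\pi,\alpha_j)$ and is within $2\eta$ of every point of $\omega$. For sufficiently small $\eta\le\epsilon$, the cell containing $\Theta'$ is therefore the random label of a design, with all $I(V_\omega)<C$.

Finally, with probability $\epsilon$ and independently of everything else, replace the label by a new label $*$. This label forms its own group and has the pmf $V_*$. The resulting label $\omega$ is jointly distributed with $L$, and

$$\mathbb E[L\langle V_\omega,c^t\rangle]\le\mathbb E[L\langle\Theta,c^t\rangle]+O(\epsilon),\qquad\langle T_*,c^t\rangle\le\Gamma_\infty+O(\epsilon).\tag{7}$$

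Choose $R<C$ above $I(T_*)$ and all $I(V_\omega)$. Take a codebook from Lemma 2.2 for each group, with that of group $*$ serving both $V_*$ and $T_*$.

*Step 2: a preliminary policy.* Let $F_n^{-1}$ and $F^{-1}$ be the quantile functions of $L_n$ and $L$. By randomizing at atoms, the transmitter generates a variable $U$ that is uniform on $(0,1)$ under the receiver's prior and satisfies $L_n=F_n^{-1}(U)$. It then draws $\omega$ from the conditional law of the label given $L=F^{-1}(U)$.

Under the receiver's prior, $\omega$ has exactly the design law $w$. Since $F_n^{-1}\to F^{-1}$ almost everywhere, $(L_n,\omega)$ converges in law to $(L,\omega)$.

The conditional law of $\mathbf X$ given $\omega$ has divergence at most $-\ln w_\omega$ from $\pi^n$. The transmitter can thus apply Lemma 2.2(ii) to this law and $V_\omega$. It sends the resulting pair $(j,m)$ with a code from (F1). Let $\tilde{\mathbb P}_n$ be the law induced by this policy and $\pi^n$. It satisfies the hypotheses of Lemma 2.3.

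*Step 3: the final policy.* A diagonal argument gives $b_n\to\infty$ such that $L_n'=L_n\mathbf 1\{L_n\le b_n\}$ satisfies $\mathbb E^rL'_n\to\mathbb EL$. Put $B_n=\{L_n>b_n\}$. Then

$$\pi^n(B_n)\le1/b_n,\qquad P_n(B_n)\to1-\mathbb EL.$$

The nonnegative variables $L_n'$ converge in law to $L$ and their means converge to $\mathbb EL$, so they are uniformly integrable.

If $\mathbb EL=1$, keep the preliminary policy. Otherwise, since $\mathbb E^t[-\ln L_n]^+\le1/e$,

$$D(P_n(\cdot|B_n)\|\pi^n)\le\frac{D(P_n\|\pi^n)+1/e}{P_n(B_n)}-\ln P_n(B_n)=o(n).$$

In this case, change the policy on $B_n$ only. There, generate $m$ by applying Lemma 2.2(ii) to $P_n(\cdot|B_n)$ and $T_*$, and send $(*,m)$.

*Step 4: the risk.* Let $\delta_n$ be any best response to the final policy. Since $\pi^n(B_n)\to0$, it is within $o(1)$ of optimal under $\tilde{\mathbb P}_n$. Lemma 2.3 gives

$$\tilde{\mathbb E}\rho(\mathbf A,\mathbf a(j,m))\to0.\tag{8}$$

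With Lemma 2.2(i) and (ii), it follows that $c^t_n(\mathbf X,\mathbf A)-\langle V_\omega,c^t\rangle\to0$ in $\tilde{\mathbb P}_n$-probability. The two policies agree outside $B_n$, so uniform integrability yields

$$\mathbb E^t[c^t_n\mathbf 1_{B_n^c}]=\tilde{\mathbb E}[L_n'c^t_n]\to\mathbb E[L\langle V_\omega,c^t\rangle].$$

If $\mathbb EL=1$, the contribution of $B_n$ vanishes. Otherwise, under $\mathbb P^t(\cdot|B_n)$ the message is $(*,m)$ with $m$ uniform. The pair $(m,\mathbf A)$ therefore has the same law as under $\tilde{\mathbb P}_n(\cdot|\omega=*)$. Since $w_*=\epsilon$ is fixed, (8) holds under this conditional law too. Lemma 2.2(i) and (ii), applied to $T_*$, now give

$$\mathbb E^t[c_n^t\mathbf 1_{B_n}]\to(1-\mathbb EL)\langle T_*,c^t\rangle.$$

Add the two contributions and use (7). Since the best responses, $\epsilon$ and $\Theta$ were arbitrary, $\limsup J_n(P_n)\le\Gamma(L)$. ∎

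### 3.2 Continuity and Robustness to Perturbations around the Common Prior

For $0<d<\infty$, let $\Gamma_d=\Gamma(e^{dZ-d^2/2})$, where $Z$ is standard normal.

**Corollary 3.1.** *(i) If $p_n\to\pi$ and $n\sum_x(p_n(x)-\pi(x))^2/\pi(x)\to d^2\in[0,\infty]$, then $J_n(p_n^n)\to\Gamma_d$.*

*(ii) For a fixed small disagreement,*

$$\lim_{p\to\pi,\ p\ne\pi}\ \limsup_{n\to\infty}\,|J_n(p^n)-\Gamma_\infty|=0.$$

*(iii) We have $\Gamma_\infty\le\Gamma_d\le\Gamma_0$. If $\Gamma_\infty<\Gamma_0$, then $\Gamma_d<\Gamma_0$ for every $d>0$.*

*Proof.* (i) The divergence is $nD(p_n\|\pi)=o(n)$. For finite $d$, a Taylor expansion and the central limit theorem show that $\ln L_n$ converges in law to $dZ-d^2/2$. When $d=0$, we have $\Gamma(1)=\Gamma_0$, because (6) implies $\mathbb E\Theta\in\mathcal K\cap\mathcal O$. When $d=\infty$,

$$\mathbb E^r\sqrt{L_n}=\Big(\sum_x\sqrt{p_n(x)\pi(x)}\Big)^n\to0,$$

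so $L=0$ and $\Gamma(L)=\Gamma_\infty$.

(ii) If this failed, we could choose $p_k\to\pi$ and block lengths $n_k$ growing fast enough to contradict the case $d=\infty$ of (i).

(iii) Condition (6) forces $\Theta_A\in\mathcal F$, which gives the lower bound. Taking $\Theta$ equal to a minimizer $V^0$ of (3) gives the upper bound.

Suppose that $\Gamma_\infty<\Gamma_0$. Mixing with $V^\circ$ gives $T,V\in\mathcal K$ with $T_A=V_A$, $V$ strictly obedient, and $\langle T,c^t\rangle<\Gamma_0$. Choose $\kappa>0$ with $T+\kappa V\in\mathcal O$.

For large $b$, set $\Theta=T$ on $\{L>b\}$. Set $\Theta=V$ on a subset of $\{L\le2\}$ of probability $\kappa\Pr(L>b)$, and $\Theta=V^0$ elsewhere. Then (6) holds, and

$$\Gamma_d-\Gamma_0\le\Pr(L>b)\Big[2\kappa\,|\langle V,c^t\rangle-\Gamma_0|-b\,(\Gamma_0-\langle T,c^t\rangle)\Big].$$

This is negative for large $b$, because $L$ is unbounded. ∎

The limiting value is thus discontinuous at $p=\pi$ exactly when $\Gamma_\infty<\Gamma_0$. The next theorem describes when this happens.

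**Theorem 3.2.** *(i) Let $\mathcal X=\mathcal A=\{0,1\}$, labeled so that the receiver prefers $a=x$, and put*

$$\xi=c^t(0,1)+c^t(1,0)-c^t(0,0)-c^t(1,1).$$

*Then $\Gamma_\infty<\Gamma_0$ if and only if $\xi<0$ and no decision that is optimal for the receiver at $\pi$ minimizes $c^t(x,\cdot)$ for both values of $x$.*

*(ii) Let $|\mathcal X|\ge3$. Fix $C$, $\pi$ and $c^r$ so that the decisions have pairwise different expected receiver costs under $\pi$. The following holds for Lebesgue-almost every $c^t$: if deleting the constraint $I(V)\le C$ lowers the minimum (3), and deleting the constraint $V\in\mathcal O$ also lowers it, then $\Gamma_\infty<\Gamma_0$.*

The hypothesis on $c^t$ in (ii) is an open condition. For example, it holds for small $C$ when there are two decisions and the transmitter's cost depends only on the decision, favoring the one that is not optimal at $\pi$.

*Proof.* (i) Every pmf with marginals $(\pi,\alpha)$ is obtained from $\pi\otimes\alpha$ by adding some $t$ to the diagonal entries and subtracting $t$ from the others. Its cost is $\langle\pi\otimes\alpha,c^t\rangle-\xi t$. Obedience requires $t\ge0$ and is preserved when $t$ increases.

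If $\xi\ge0$ and $\alpha\in\mathcal F$, the largest $t$ allowed in $\mathcal K$ is both cheapest and obedient, so $\Gamma_\infty=\Gamma_0$. Equality also holds if some decision that is optimal at $\pi$ is cheapest under both hypotheses, since making it constantly gives the least possible cost.

In the remaining case, let $V$ minimize (3). If $V$ uses both decisions, a slightly negative $t$ gives a strictly cheaper member of $\mathcal K$ with the same marginals.

If $V$ uses only $a_0$, then $a_0$ is optimal at $\pi$, and so $c^t(x,1-a_0)<c^t(x,a_0)$ for some $x$. Move a small mass $\eta$ from $(x,a_0)$ to $(x,1-a_0)$. The cost falls, and the mutual information is at most $h(\eta)\le C$. The new decision marginal is that of a mixture of $V$ and $V^\circ$, so it lies in $\mathcal F$.

(ii) Suppose that each deletion lowers (3), but $\Gamma_\infty=\Gamma_0$. We show that this confines $c^t$ to a null set. Let $V$ minimize (3), let $\alpha=V_A$ have support $\mathcal B$, and put $k=|\mathcal X|$ and $\ell=|\mathcal B|$.

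All sets and maps below are definable in the real exponential field, which is o-minimal [14]. We use two consequences [15, Chapter 4]. Definable maps do not increase dimension. A definable subset of an affine space that has empty interior has lower dimension, and is Lebesgue null.

*Step 1: $I(V)=C$, and $V>0$ on $\mathcal X\times\mathcal B$.* By Slater's condition, which $V^\circ$ verifies, the constraint $I\le C$ has a multiplier $\lambda\ge0$. Thus $V$ minimizes $\langle\cdot,c^t\rangle+\lambda I$ over the obedient pmfs with first marginal $\pi$. Since deleting this constraint lowers the minimum, $\lambda>0$. Hence $I(V)=C$ and $\ell\ge2$.

If $V$ had a zero in $\mathcal X\times\mathcal B$, mixing in $V^\circ$ with weight $\epsilon$ would change $I$ by $\kappa\epsilon\ln\epsilon+O(\epsilon)$ with $\kappa>0$. This contradicts minimality.

*Step 2: the form of $c^t$.* Since $\Gamma_\infty=\Gamma_0$, the pmf $V$ is cheapest among the members of $\mathcal K$ with decision marginal $\alpha$. Here $\pi\otimes\alpha$ is a Slater point, and the first-order conditions give

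$$c^t(x,a)=-\lambda'\ln V(x,a)+f(x)+g(a)\qquad\text{on }\mathcal X\times\mathcal B.\tag{9}$$

The scalar $\lambda'$ and the matrix $f(x)+g(a)$ account for $k+\ell$ dimensions. There are finitely many sets $\mathcal B$. It therefore suffices to confine $V$ to a set that does not depend on $c^t$ and has dimension less than

$$e:=k\ell-k-\ell=(\ell-2)+(k-2)(\ell-1).$$

Note that $e>\ell-2$.

We will use the following observation. The information $I(V)=\sum_a\alpha(a)D(V(\cdot|a)\|\pi)$ is built from a strictly convex function of the columns. So if two pmfs with first marginal $\pi$ and decision support $\mathcal B$ have information $C$, and so does their midpoint, then they have the same columns. These columns are not all equal, because $C>0$. The equations $\sum_a\alpha(a)=1$ and $\sum_a\alpha(a)V(\cdot|a)=\pi$ then leave at most $\ell-2$ dimensions for $\alpha$.

*Step 3: confining $V$.* Let $\varphi(\alpha)$ be the minimum of $I$ over obedient pmfs with marginals $(\pi,\alpha)$. The minimizer $V[\alpha]$ is unique, by strict concavity of entropy. There are two cases.

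*Case 1: $\varphi(\alpha)=C$.* Then $V=V[\alpha]$. Suppose that $\varphi\equiv C$ on a ball inside the simplex on $\mathcal B$. The midpoint of any two of the corresponding minimizers is obedient, so its information is also $C$. By the observation, the ball would have dimension at most $\ell-2$, which is false. Hence $\{\varphi=C\}$ has empty interior in that simplex, and its image under $V[\cdot]$ has dimension at most $\ell-2<e$.

*Case 2: $\varphi(\alpha)<C$.* We claim that, for each $a\in\mathcal B$, the receiver is indifferent at the belief $V(\cdot|a)$ between $a$ and another decision.

Suppose that this fails for some $a$, and let $V'=(V+V[\alpha])/2$. Then $I(V')<C$, and $V'(\cdot|a)$ is a strictly positive belief at which $a$ is uniquely optimal. Take any $\alpha'$ near $\alpha$ in the simplex on $\mathcal A$. Keep the other columns of $V'$, and give each decision outside $\mathcal B$ a fixed belief at which it is optimal. Weight these columns by $\alpha'$, and choose column $a$ so that the first marginal is $\pi$. By continuity, the result lies in $\mathcal K\cap\mathcal O$.

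Thus $\mathcal F$ contains a neighborhood of $\alpha$. Since $V$ attains (4), it is a local, and hence global, minimizer of the cost on $\mathcal K$. This contradicts the assumption that deleting obedience lowers (3), and proves the claim.

So $V$ satisfies the $k$ equations $V_X=\pi$ and $\ell$ equations $\sum_xV(x,a)v_a(x)=0$. Each $v_a$ is one of the finitely many vectors $c^r(\cdot,a')-c^r(\cdot,a)$ with $a'\neq a$, and $\pi\cdot v_a\ne0$ by hypothesis.

These equations are linearly independent. Indeed, a dependence would give a vector $s\ne0$ with $s=t_av_a$ for all $a\in\mathcal B$. Then $\pi\cdot s=\sum_at_a\sum_xV(x,a)v_a(x)=0$, whereas $\pi\cdot s=t_a\,\pi\cdot v_a\ne0$.

Hence $V$ lies in one of finitely many affine spaces of dimension $e$. Since $e>\ell-2$, the observation shows that the strictly positive matrices with $I=C$ have empty interior in each of them. They therefore form a set of dimension less than $e$. ∎

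**Remark 3.2.** The discontinuity arises only in the limit. For fixed $n$, the best responses do not depend on $P_n$, so both bounds defining $J_n$ are Lipschitz in $P_n$.

It also differs from the non-robustness around the team setup described in [1, Section 3.2]. At fixed powers, that effect disappears for small enough perturbations. Near the team setup, the optimal signal separation in [1] is either zero or maximal, and the strict advantage of the maximal one persists.

### 3.3 Application to the Motivating Examples

**Subjective priors.** Let $c^t=c^r$. In any $T\in\mathcal K$, replace each decision by an optimal decision for its column. The result is obedient, and neither the cost nor the information increases. Hence $\Gamma_\infty=\Gamma_0$, and the limiting value is continuous at the common prior.

**Biased transmitter cost.** Let $e_C\in[0,1/2)$ solve $h(e_C)=[\ln2-C]^+$. By Fano's inequality, the probability of a correct decision under $\Theta\in\mathcal K$ equals $e_C+(1-2e_C)\phi$ for some $\phi\in[0,1]$.

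Condition (6) requires $\mathbb E\phi\ge1/2$. Conversely, every such random $\phi$ is realized by symmetric matrices $\Theta$ that satisfy (6). Minimizing $\mathbb E[L\phi]$ is then a Neyman–Pearson problem. For $L=e^{dZ-d^2/2}$, it is solved by $\phi=\mathbf 1\{Z<0\}$, so

$$\Gamma_d=\beta+(1-2\beta)\big[e_C+(1-2e_C)\,\mathcal Q(d)\big].\tag{10}$$

At $d=0$, this is the non-informative risk $1/2$. At $d=\infty$, it is the least risk that the transmitter could attain if it also designed the receiver's rule. A small disagreement therefore brings the transmitter arbitrarily close to full control, although the objectives are opposed.

## 4 NASH GAME ANALYSIS

The policy in Theorem 3.1 accepts a poor outcome on some blocks in order to keep the receiver obedient. Without commitment this is not possible, and the discontinuity disappears. Nash equilibria always exist, since a constant signal and a constant decision that is optimal at $\pi$ form one.

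**Theorem 4.1.** *For every $n$ and every full-support $P_n$, the Nash equilibria are those of the game with common prior $\pi^n$. At each of them the receiver's risk is unchanged, and the transmitter's risk differs from its common-prior value by at most*

$$(\max c^t-\min c^t)\,\bar\rho(P_n,\pi^n)\le(\max c^t-\min c^t)\sqrt{D(P_n\|\pi^n)/(2n)}.$$

*Proof.* Fix $\delta$, and let

$$f(\mathbf x)=\inf_{\mathbf s}\mathbb E[c^t_n(\mathbf x,\mathbf A)\,|\,\mathbf S=\mathbf s].$$

Under any full-support prior, $\gamma$ is a best response exactly when its conditional risk equals $f(\mathbf x)$ for every $\mathbf x$. The receiver's problem does not involve $P_n$. So the equilibria do not depend on $P_n$, as was observed for a single test in [1].

Each function in the infimum is Lipschitz in $\mathbf x$ with respect to $\rho$, with constant $\max c^t-\min c^t$. Hence so is $f$. The two transmitter risks are the means of $f$ under $P_n$ and $\pi^n$. An optimal coupling and (1) give the bound. ∎

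In the biased example, every common-prior equilibrium has transmitter risk $1/2$, because either player can enforce an error rate of $1/2$. Under the prior $p^n$, every Nash equilibrium therefore has transmitter risk within $(1-2\beta)|p(1)-1/2|$ of $1/2$, for all $n$. This contrasts with (10).

## 5 EXTENSION to a FIXED DISAGREEMENT

Now let $P_n=p^n$ with a fixed $p\ne\pi$, so that the divergence grows linearly in $n$. A discrete memoryless channel is *singular* [16] if there is a function $u$ with $W(y|s)\in\{0,u(y)\}$ for all $s$ and $y$. Noiseless channels and erasure channels are singular.

**Theorem 5.1.** *In the model of Section 1.2, let the channel be singular, and let $p\ne\pi$ have full support. Then*

$$\lim_{n\to\infty}J_n(p^n)=\min_{T,V}\ \langle T,c^t\rangle,$$

*where the minimum is over pmfs $T$ and $V$ on $\mathcal X\times\mathcal A$ satisfying*

$$T_X=p,\qquad I(T)\le C,\qquad V\in\mathcal O,\qquad V_A=T_A,$$

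$$D(V_X\|\pi)+[I(V)-C]^+\le D(p\|\pi).\tag{11}$$

Here $T$ is the joint law that occurs according to the transmitter, and $V$ is the one that the receiver is led to believe in. The disagreement $D(p\|\pi)$ acts as a budget. It can shift the receiver's average belief, or make the receiver believe that it has learned more than the capacity allows.

*Proof.* Constraint (11) is equivalent to the two convex constraints

$$D(V_X\|\pi)\le D(p\|\pi),\qquad D(V\|\pi\otimes V_A)\le C+D(p\|\pi).\tag{12}$$

**Lower bound.** Fix $n$, $\gamma$ and $\delta\in\mathrm{BR}(\gamma)$, and let $T=\mathbb E^t\Theta_n$. Then $r^t=\langle T,c^t\rangle$ and $T_X=p$. Under $\mathbb P^t$,

$$nI(T)\le\sum_iI(X_i;A_i)\le I(\mathbf S;\mathbf Y)\le nC.$$

Let $\nu_{\mathbf y}$ be the receiver's posterior on $\mathcal X^n$. Draw $(\mathbf Y,\mathbf A)$ from the *transmitter's* law, and then draw $\tilde{\mathbf X}$ from $\nu_{\mathbf Y}$. Let $V$ be the average over $i$ of the laws of $(\tilde X_i,A_i)$. Then $V_A=T_A$, and $V$ is obedient because $\delta$ is a best response.

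The kernel $\nu$ maps $\mathbb P^r_{\mathbf Y}$ to $\pi^n$. Superadditivity of divergence from a product law, convexity, and two uses of data processing give

$$nD(V_X\|\pi)\le D(\mathrm{law}(\tilde{\mathbf X})\|\pi^n)\le D(\mathbb P^t_{\mathbf Y}\|\mathbb P^r_{\mathbf Y})\le nD(p\|\pi).$$

Put $u(\mathbf y)=\prod_iu(y_i)$. Bayes' rule gives $\nu_{\mathbf y}(\mathbf x)/\pi^n(\mathbf x)\le u(\mathbf y)/\mathbb P^r_{\mathbf Y}(\mathbf y)$. Also, $u(\mathbf Y)=W_{\mathbf S}(\mathbf Y)$ almost surely. Using superadditivity and convexity again,

$$
\begin{aligned}
nD(V\|\pi\otimes V_A)&\le\mathbb E^tD(\nu_{\mathbf Y}\|\pi^n)\le\mathbb E^t\ln\frac{u(\mathbf Y)}{\mathbb P^r_{\mathbf Y}(\mathbf Y)}\\
&=I(\mathbf S;\mathbf Y)+D(\mathbb P^t_{\mathbf Y}\|\mathbb P^r_{\mathbf Y})\le nC+nD(p\|\pi).
\end{aligned}
$$

Thus (12) holds, and $(T,V)$ is feasible.

**Upper bound.** Mix an optimal pair, with a small weight, with $(p\otimes V_A^\circ,V^\circ)$. This changes the cost arbitrarily little. By convexity, and since $D(p\|\pi)>0$, we may therefore assume that $T$ and $V$ are strictly positive, $V$ is strictly obedient, $I(T)<C$, and (11) is strict.

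Choose $R\in(I(T),C)$ and $\eta>0$ such that $\theta=\theta(V)$ satisfies $\theta+2\eta<D(p\|\pi)$. Take codebooks from Lemma 2.2 for $T$ and $V$, and define

$$B_n=\{\mathbf x:p^n(\mathbf x)\ge e^{n(\theta+2\eta)}\pi^n(\mathbf x)\},\qquad E_n=\{\mathbf x:\bar V(\mathbf x)\le e^{n(\theta+\eta)}\pi^n(\mathbf x)\}.$$

Then $p^n(B_n)\to1$ and $\pi^n(B_n)\le e^{-n(\theta+2\eta)}$. Also, $\bar V(E_n)\to1$ and $\bar V(E_n\cap B_n)\le e^{-n\eta}$. The transmitter acts as follows.

1. If $\mathbf x\in B_n$, it generates $m$ by applying Lemma 2.2(ii) to $p^n(\cdot|B_n)$ and $T$.
2. If $\mathbf x\in E_n\setminus B_n$, then with probability $e^{-n(\theta+\eta)}\bar V(\mathbf x)/\pi^n(\mathbf x)$ it draws $m$ from $\Pi_V(\cdot|\mathbf x)$.
3. Otherwise, it has no message.

Since the channel is singular and $C>0$, there are $s_0,s_1,y_1$ with $W(y_1|s_0)=0<W(y_1|s_1)$. Without a message, the transmitter sends only $s_0$. With a message, it sends $\lceil\sqrt n\rceil$ copies of $s_1$, followed by a codeword for $m$ from (F1).

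Let $H_n$ be the event that $y_1$ occurs among the first $\lceil\sqrt n\rceil$ outputs. This event is impossible without a message. Given that there is a message, it is independent of $(\mathbf X,m)$ and the remaining outputs, and its probability tends to one.

Under the receiver's prior, rule 2 contributes to the law of $(m,\mathbf X)$ the measure $e^{-n(\theta+\eta)}\Pi_V$ restricted to $E_n\setminus B_n$. Rule 1 contributes mass at most $e^{-n(\theta+2\eta)}$, which is negligible in comparison. Hence the law of $(m,\mathbf X)$ under $\mathbb P^r(\cdot|H_n)$ is within $o(1)$ of $\Pi_V$ in total variation.

Let $\tilde{\mathbb P}_n$ draw $(m,\mathbf X)$ from $\Pi_V$, and then draw $\mathbf Y$ given $m$ and $H_n$. The receiver observes whether $H_n$ occurs, so a best response minimizes its risk conditionally on $H_n$. It is therefore within $o(1)$ of optimal under $\tilde{\mathbb P}_n$. Lemma 2.3, with one label and $\mathbf X'=\mathbf X$, gives $\tilde{\mathbb E}\rho(\mathbf A,\mathbf a(m))\to0$.

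Under $\mathbb P^t$, the event $\{\mathbf X\in B_n\}\cap H_n$ has probability tending to one. Given this event, $m$ is uniform, so $(m,\mathbf A)$ has the same law as under $\tilde{\mathbb P}_n$. Lemma 2.2(i) and (ii), applied to $T$, give $r^t\to\langle T,c^t\rangle$. ∎

**Remark 5.1.** The formula does not hold for every channel. Take $\pi=(3/4,1/4)$, $p=(1/4,3/4)$, a receiver that counts errors, and a transmitter that always wants decision 1. Constraint (11) allows decision 1 to be made with frequency one.

On a binary symmetric channel with crossover probability $1/2-\epsilon$, however, $\nu_{\mathbf y}/\pi^n\le((1+2\epsilon)/(1-2\epsilon))^n$. The pmf $V$ in the lower bound then satisfies $D(V\|\pi\otimes V_A)=O(\epsilon)$. Since obedience requires $V(1|1)\ge1/2$, decision 1 has frequency $O(\epsilon)$.

## 6 CONCLUDING REMARKS

When the divergence between the priors is sublinear, the limiting Stackelberg value is governed by the hypothesis test between the two priors. If they are asymptotically indistinguishable, the common-prior value is recovered. If they can be told apart reliably, the receiver's incentives constrain only the frequencies of its decisions. Formula (5) covers the range in between. Nash equilibria show no such sensitivity, so the effect is due to commitment.

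For a fixed disagreement, we determined the value only for singular channels. The corresponding problem for other channels, including the Gaussian channel, is not settled here, although Corollary 3.1 gives the limit as the disagreement tends to zero.
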